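\documentclass[a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\Ag}{\mathsf{Ag}}
\newcommand{\Ac}{\mathsf{Ac}}
\newcommand{\pos}{\mathsf{V}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\J}{\mathrm{J}}
\newcommand{\K}{\mathsf{K}}
\newcommand{\dK}{\widehat{\mathsf{K}}}
\newcommand{\CK}{\mathsf{C}}
\newcommand{\dC}{\widehat{\mathsf{C}}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\Until}{\mathbin{\mathsf{U}}}
\newcommand{\Str}{\mathsf{Str}}
\newcommand{\CGS}{\mathcal{G}}
\newcommand{\Gap}{\mathsf{Gap}}
\newcommand{\MC}{\mathsf{MC}}
\newcommand{\LU}{\mathcal{L}^{\mathsf{U}}}
\newcommand{\LUC}{\mathcal{L}^{\mathsf{UC}}}
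\newcommand{\LS}{\mathcal{L}^{\mathsf{SL}}}
\newcommand{\acc}{\trianglelefteq}
\newcommand{\p}[1]{\mathsf{#1}}

\title{A Fork Criterion for Model Checking\\ Higher-Order Knowledge of Strategies with Until}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Information perspectives describe what agents know about each other's strategies, to any order.
We determine for which regular perspectives model checking with the until-operator is decidable, assuming synchronous perfect recall and finite-state strategies in the input.
With individual knowledge operators, it is decidable exactly when the perspective avoids a pattern that we call a fork.
We also give exact criteria for the language with common knowledge, and for its extension by strategy quantifiers for the agents whose actions are public.
For truthful regular perspectives, both criteria say that every agent has public actions or a commonly known strategy.
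Finally, for individual knowledge over arbitrary games, we locate the problem in the analytical hierarchy for every decidable perspective.
If the perspective is truthful, two strategies that are not common knowledge already give full second-order arithmetic.
\end{abstract}

\section{Introduction}

What an agent learns from an observation depends on whose strategies she knows.
This has algorithmic consequences. On hierarchical systems, distributed synthesis for epistemic specifications is undecidable if agents know all strategies~\cite{MW05}, and decidable if they do not know them~\cite{MM18}.
Belardinelli et al.~\cite{BKLMMR21} interpolate between these cases by informing each agent of a chosen set of strategies, and they study model checking for the resulting strategy logic.

Sierra Miranda and Studer~\cite{SS25} extend this idea to all orders of knowledge.
Their \emph{information perspective} is a set of words over the agents, in which $abc$ records that $a$ knows that $b$ is informed of $c$'s strategy.
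They prove that model checking is decidable for individual knowledge and the next-operator, and they ask about common knowledge, the until-operator, and strategy logic~\cite{MMPV14}.
Until is needed for safety and liveness properties, since without it a formula sees only boundedly many rounds.
In ordinary systems with synchronous perfect recall, model checking with until is decidable for individual knowledge and undecidable for common knowledge~\cite{MS99}.
We show that for information perspectives, each of the two languages can be decidable or undecidable, and we find the exact boundary.

\textbf{Contribution.}
Fix a regular perspective $\I$ and a set $P$ of agents, and consider all games in which the actions of the agents in $P$ are public.
Call the other agents \emph{hidden}.
If a word $uc$ is missing from $\I$, we speak of a \emph{gap} for agent $c$ at $u$.
A \emph{fork} consists of a gap at $u$ and a gap for a different, hidden agent at $u$ or at an extension of $u$.
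For finite-state strategies in the input, Theorem~\ref{th:main} gives the following.
\begin{enumerate}
\item With until and individual knowledge, model checking is decidable if and only if there is no fork.
\item With common knowledge added, it is decidable if and only if, in addition, the number of gaps for hidden agents along a word is bounded.
\item With strategy quantifiers for a nonempty $P$ added as well, it is decidable if and only if the strategies of all hidden agents are common knowledge.
\end{enumerate}
In particular, if all actions are public, as in Hanabi, then strategy logic with until and common knowledge is decidable for every regular perspective.
In this case we can also compute a description of all perspectives that satisfy a formula.
Thus one can decide whether a specification requires common knowledge of a strategy.

We then measure the undecidability in item~1 for $P=\emptyset$.
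We assign a rank to each perspective.
For a decidable perspective of finite rank $k\geq 2$, the problem is hard for $\Sigma^1_k$ and $\Pi^1_k$ and belongs to $\Delta^1_{k+1}$.
For infinite rank, it is equivalent to second-order arithmetic (Theorem~\ref{th:rank}).
All results hold both for the unrestricted strategies of~\cite{SS25} and for uniform strategies.

Several ideas come from earlier work.
The form of our criterion, and its name, follow the information forks of Finkbeiner and Schewe~\cite{FS05}. Their forks concern what processes observe, whereas ours concern what is known about strategies.
Huang and van der Meyden~\cite{HM18} use knowledge operators as quantifiers over memoryless strategies.
Public actions are a well-known route to decidability~\cite{BLMR17,MW05}; see also~\cite{BKLMMR21}.
The additional difficulty here is that each knowledge operator quantifies over infinite perspectives as well as strategies, and common knowledge takes a transitive closure over both.

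\section{The model}\label{s:model}

We recall the model of~\cite{SS25}. Fix a finite set $\Ag$ of at least two agents.

\begin{definition}
A \emph{game} $\CGS$ consists of finite sets $\Ac$ of actions and $\pos$ of positions, a transition function $\E:\pos\times\Ac^{\Ag}\to\pos$, a valuation of atomic propositions at positions, and for each agent $a$ equivalence relations $\sim_a$ on $\pos$ and on $\Ac$.
\end{definition}

A \emph{history} of \emph{duration} $n$ is a sequence $\rho=v_0\alpha_1v_1\ldots\alpha_nv_n$ with $\alpha_i\in\Ac^{\Ag}$ and $v_i=\E(v_{i-1},\alpha_i)$.
A \emph{play} is an infinite sequence of this kind.
We write $\rho\sim_a\rho'$ if the durations are equal and all corresponding positions and actions are related by $\sim_a$.

A \emph{strategy} maps histories to actions.
It is \emph{uniform} for $b$ if it is constant on $\sim_b$-classes, \emph{oblivious} if it depends only on the duration, and \emph{finite-state} if it is computed by a finite automaton that reads the history.
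In the \emph{unrestricted convention}, $\Str_b$ is the set of all strategies.
In the \emph{uniform convention}, it is the set of strategies that are uniform for $b$.
Every statement below refers to either convention.

An \emph{assignment} $\chi$ gives each agent $b$ a strategy $\chi(b)\in\Str_b$.
A \emph{$B$-variant} of $\chi$ is an assignment that agrees with $\chi$ outside $B$.
A history is \emph{consistent} with $\chi$ for $A\subseteq\Ag$ if each $b\in A$ follows $\chi(b)$ in all its rounds.

We write $\Ag^*$ for the set of words over $\Ag$ in which adjacent letters differ, and $\Ag^{\geq n}$ for those of length at least $n$.

\begin{definition}
A \emph{perspective} is a set $\I\subseteq\Ag^{\geq2}$. For an agent $a$, let
\begin{align*}
\I_a&:=\{a\}\cup\{b\in\Ag\mid ab\in\I\},\\
\I[a]&:=\{w\in\Ag^{\geq2}\mid aw\in\I\}\cup\{w\in\I\mid w\text{ begins with }a\}.
\end{align*}
We call $\I$ \emph{truthful} if it contains all suffixes of length at least two of its words.
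It is \emph{regular} or \emph{decidable} if it is so as a set of words.
The strategy of $c$ is \emph{common knowledge} if $\I$ contains all words of $\Ag^{\geq2}$ that end in $c$.
\end{definition}

\begin{definition}
A \emph{state} is a triple $(\chi,\I,\rho)$ of an assignment, a perspective, and a history.
We put $(\chi,\I,\rho)\acc_a(\chi',\I',\rho')$ if
\begin{enumerate}
\item $\chi'$ is an $(\Ag\setminus\I_a)$-variant of $\chi$,
\item $\I[a]\subseteq\I'$ and $\rho\sim_a\rho'$, and
\item $\rho$ is consistent with $\chi$ for $\I_a$, and $\rho'$ is consistent with $\chi'$ for $\I'_a$.
\end{enumerate}
For $G\subseteq\Ag$, let $\acc_G^*$ be the transitive closure of $\bigcup_{a\in G}\acc_a$.
\end{definition}

As in~\cite{SS25}, the perspective $\I'$ need not be truthful or regular, even if $\I$ is.
The relation $\acc_a$ is transitive, because $[a]$ is monotone, $\I[a][a]=\I[a]$, and $\I[a]_a=\I_a$.

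An agent $b$ is \emph{public} in a game if $b$ performs the same actions in any two histories that some agent cannot distinguish.
Throughout, $P$ is a set of agents that are required to be public.
The agents in $H:=\Ag\setminus P$ are called \emph{hidden}. Nothing is required of them.

\begin{definition}
The language $\LU$ is given by
\[
\phi::=p\mid\bot\mid\phi\to\phi\mid\K_a\phi\mid\X\phi\mid\phi\Until\phi .
\]
The language $\LUC$ adds $\CK_G\phi$.
The language $\LS$ further adds quantifiers $\exists x\,\phi$ and bindings $(b,x)\phi$ for $b\in P$.
\end{definition}

Truth $\CGS,(\chi,\I,\rho)\Vdash\phi$ is defined as follows.
Atoms are evaluated at the last position of $\rho$.
The operators $\K_a$ and $\CK_G$ are the box modalities of $\acc_a$ and $\acc_G^*$, with duals $\dK_a$ and $\dC_G$.
The operators $\X$ and $\Until$ keep $\chi$ and $\I$ fixed and refer to the play that extends $\rho$ according to $\chi$.
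We write $\Diamond$ and $\Box$ for \emph{eventually} and \emph{always}.

For $\LS$, assignments also give strategies to variables, and $\acc_a$ leaves these unchanged.
Each variable $x$ belongs to an agent $b\in P$ and ranges over $\Str_b$.
The formula $\exists x\,\phi$ holds if $\phi$ holds under $\chi[x\mapsto\sigma]$ for some $\sigma$, and $(b,x)\phi$ holds if $\phi$ holds under $\chi[b\mapsto\chi(x)]$.
Neither operator changes the perspective.
In the uniform convention, a variable may be bound only to its own agent.

\begin{definition}
The input of the problem $\MC(\mathcal L,\I,P)$ is a game $\CGS$ in which the agents of $P$ are public, an assignment $\chi^\circ$ of finite-state strategies, a position $v$, and a formula $\phi\in\mathcal L$.
The question is whether $\CGS,(\chi^\circ,\I,v)\Vdash\phi$.
\end{definition}

\section{Gaps and forks}

We view $\Ag^*$ as a tree under the prefix order $\preceq$ and call its nonempty words \emph{nodes}.

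\begin{definition}
For a node $u$, let
\[
\Gap_\I(u):=\{c\in\Ag\mid uc\in\Ag^{\geq2}\setminus\I\}.
\]
\begin{enumerate}
\item $\I$ has a \emph{hidden gap} at $u$ if $\Gap_\I(u)\cap H\neq\emptyset$.
\item $\I$ has a \emph{fork} if there are nodes $u\preceq u'$ and agents $c\neq d$ with $c\in\Gap_\I(u)$ and $d\in\Gap_\I(u')\cap H$.
\item $\I$ is \emph{bounded} if there is an $N$ such that every node has at most $N$ prefixes with a hidden gap.
\end{enumerate}
\end{definition}

\begin{example}
Let $e$ be hidden and let $\I$ consist of all words that do not end in~$e$.
This describes a commonly known protocol running in an unknown environment~$e$.
There is no fork, but $\I$ is not bounded.
Our results give the same two answers here as~\cite{MS99} gives for ordinary systems.
\end{example}

\begin{example}
Let $\Ag=H=\{a,b\}$.
In $\Ag^{\geq2}\setminus\{ab,ba\}$, neither agent knows the other's strategy.
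Still there is no fork, since the nodes $a$ and $b$ are incomparable.
On the other hand, $\Ag^{\geq2}\setminus\{ua,uab\}$ has a fork for every node $u$ ending in $b$, however long.
So knowledge of strategies up to a fixed order does not exclude a fork.
\end{example}

For a node $u=a_1\cdots a_m$, let $\I[u]:=\I[a_1]\cdots[a_m]$.
With $a=a_m$, induction on $m$ gives
\begin{equation}\label{eq:shift}
\I[u]=\{w\in\Ag^{\geq2}\mid uw\in\I\}\cup\{aw\in\Ag^{\geq2}\mid uw\in\I\}.
\end{equation}
In particular,
\begin{equation}\label{eq:gaps}
\I[u]_a=\Ag\setminus\Gap_\I(u)\quad\text{and}\quad\I[u]_b=\Ag\setminus\Gap_\I(ub)\text{ for }b\neq a.
\end{equation}

A \emph{point} is a pair $(\chi,\rho)$, and a \emph{label} is a pair $(a,B)$ with $B\subseteq\Ag\setminus\{a\}$.
We put $(\chi,\rho)\,R_{a,B}\,(\chi',\rho')$ if $\chi'$ is a $B$-variant of $\chi$, $\rho\sim_a\rho'$, and both histories are consistent with $\chi$ for $\Ag\setminus B$.
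For a sequence $\lambda$ of labels, $R_\lambda$ is the composition of the corresponding relations.
Let $\lambda_\I(u)$ be the sequence whose $i$th label is $(a_i,\Gap_\I(a_1\cdots a_i))$.

The next lemma says that along a path, enlarging the perspective can be postponed to the last step.

\begin{lemma}\label{l:path}
Let $u=a_1\cdots a_m$ be a node. There is a path
\[
(\chi,\I,\rho)\acc_{a_1}\cdots\acc_{a_m}(\chi',\I',\rho')
\]
if and only if $(\chi,\rho)\,R_{\lambda_\I(u)}\,(\chi',\rho')$, $\I[u]\subseteq\I'$, and $\rho'$ is consistent with $\chi'$ for~$\I'_{a_m}$.
\end{lemma}
\begin{proof}
On such a path, the perspective after $i$ steps contains $\I[a_1\cdots a_i]$ by monotonicity.
By~\eqref{eq:gaps}, step $i$ belongs to $R_{a_i,B}$ for some $B\subseteq\Gap_\I(a_1\cdots a_i)$.
Since $R_{a,B}$ grows with $B$, the three conditions follow.
For the converse, give the $i$th intermediate point the perspective $\I[a_1\cdots a_i]$ and use~\eqref{eq:gaps}.
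\end{proof}

By transitivity of the relations $\acc_a$, the paths along nodes with letters in $G$ make up all of $\acc_G^*$.
We also need the locality lemma of~\cite{SS25}, which remains true with until.

\begin{lemma}\label{l:local}
If $\phi\in\LU$ has $\K$-depth at most $m$, then its truth at $(\chi,\I,\rho)$ depends on $\I$ only through the words of length at most $m+2$.
\end{lemma}
\begin{proof}
We use induction on $\phi$. Only the case $\K_a\psi$, where $m\geq1$, needs an argument.
The given words determine $\I_a$ and the restrictions to length at most $m+1$ of the perspectives $\I'\supseteq\I[a]$.
Such a restriction determines $\I'_a$ and, by the induction hypothesis, the points at which $\psi$ holds under $\I'$.
\end{proof}

\section{Undecidability}\label{s:undec}

One game serves for all three languages.
It adapts the consensus game acceptors of Berwanger and van den Bogaard~\cite{BB15}, in which chains of indistinguishable histories simulate computations.

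Let $M$ be a deterministic Turing machine whose initial state is not halting.
Its configurations are words over an alphabet $\Gamma$, padded with blanks to arbitrary lengths.
We write $w\vdash w'$ if $w'$ is the successor of $w$ and has the same length.
These pairs form a regular language over $\Gamma^2$.
Call $w$ \emph{terminating} if it leads to a halting configuration by $\vdash$-steps.
If $w\vdash w'$, then both or neither are terminating.
The machine halts on the empty input if and only if some initial configuration is terminating.

Fix $d\in H$ and agents $a,c\neq d$, possibly with $a=c$.
The game $\CGS_M$ has the actions $\Gamma^2\cup\{\#\}$ and two \emph{start positions} $s_0,s_1$ without incoming transitions.
Every other position stores the index $i$ of the start position, called the \emph{track}, the last joint action, and the state of a finite automaton that computes the propositions below.

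For $w_0\vdash w_1$, the \emph{query} $q(i,w_0,w_1)$ is the history from $s_i$ in which $d$ plays the pair $(w_0,w_1)$ letter by letter and then $\#$, while all other agents play only~$\#$.
This query \emph{displays} $w_i$.
On histories from start positions,
\begin{enumerate}
\item $\p s$ holds only at $s_0$, and $\p{query}$ holds exactly at the queries;
\item $\p{init}$ and $\p{halt}$ hold at the queries that display an initial and a halting configuration, respectively;
\item $\p{noise}$ says that an agent other than $d$ has played an action other than $\#$ in a round before which $d$ had not played $\#$;
\item $\p{stop}$ says that $d$ has just played $\#$, and $\p{yes}$ says that $c$ has just played an action other than $\#$.
\end{enumerate}
All actions are $\sim_b$-equivalent for all $b$, so agents get their information from positions.
Everybody observes whether a position is a start position, whether $\p{query}$ holds, and the last actions of the agents other than $d$.
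Of $d$'s last action, agent $a$ observes whether it is $\#$ and otherwise only its component $i$, where $i$ is the track.
The remaining agents, including $d$, observe this action in full.
Nobody observes the track.

Thus all agents except $d$ are public, and a history that is indistinguishable from a query is a query.
Two queries are $\sim_a$-related if and only if they display the same configuration.
For $b\neq a$, they are $\sim_b$-related if and only if they have the same pair $(w_0,w_1)$.
This has two consequences.
First, displaying a terminating configuration is invariant under every $\sim_b$.
Second, a computation $w_0\vdash\cdots\vdash w_m$ gives, for any $b\neq a$,
\begin{equation}\label{eq:zigzag}
q(0,w_0,w_1)\sim_b q(1,w_0,w_1)\sim_a q(0,w_1,w_2)\sim_b\cdots\sim_b q(1,w_{m-1},w_m).
\end{equation}

Let everybody always play $\#$ in $\chi^\circ$.
For an assignment $\chi$ and a query $q$, let $\chi_q$ be the $\{d\}$-variant of $\chi$ in which $d$ obliviously plays her actions from $q$ and then $\#$ forever. We set
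\begin{align*}
\theta:={}&\lnot\p{noise}\land(\p{init}\to\X\p{yes})\land(\p{halt}\to\lnot\X\p{yes})\\
&\land(\p{query}\land\X\p{yes}\to\K_a\X\p{yes}\land\K_d\X\p{yes}),\\
\Theta:={}&\dK_a(\p s\land\X\p{stop})\land\dK_a(\p s\land\X\lnot\p{stop})\land\K_a\Box\theta .
\end{align*}
Informally, $\Theta$ says that $c$'s strategy marks a set of queries that is closed under $\sim_a$ and $\sim_d$ and separates initial from halting configurations.
A quantifier over this strategy can therefore replace a common knowledge operator.

\begin{lemma}\label{l:theta}
Let $\J^-:=\Ag^{\geq2}\setminus\{ad\}$.
\begin{enumerate}
\item If $\Theta$ holds at some state $(\chi,\J,s_j)$, then $M$ does not halt.
\item If $M$ does not halt, then $\Theta$ holds at $(\chi^\circ[c\mapsto\sigma],\J^-,s_0)$ for some $\sigma\in\Str_c$.
\end{enumerate}
\end{lemma}
\begin{proof}
Histories of duration $0$ are always consistent.
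So at a start position, the first two conjuncts of $\Theta$ say exactly that $d\notin\J_a$.

For the first claim, let $q$ be a query on track $i$.
The state $(\chi_q,\J[a],s_i)$ is accessible for $a$ and hence satisfies $\Box\theta$.
Its play has no noise, so it passes through $q$.
Thus $q$ is consistent with $\chi_q$ for all agents, and $\theta$ holds at $Z_q:=(\chi_q,\J[a],q)$.

Call $q$ marked if $\chi(c)(q)\neq\#$.
If $q\sim_a q'$, then $Z_q\acc_a Z_{q'}$.
If $q\sim_d q'$, then $\chi_q=\chi_{q'}$, and so $Z_q\acc_d(\chi_q,\J[a][d],q')$.
By $\theta$, the marked queries are closed under both relations, include the $\p{init}$-queries, and exclude the $\p{halt}$-queries.
By~\eqref{eq:zigzag}, there is no halting computation.

For the second claim, let $\sigma$ play a fixed action other than $\#$ at the queries that display a non-terminating configuration, and $\#$ elsewhere.
This strategy is constant on $\sim_b$-classes for every $b$.
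We have $\J^-[a]=\J^-$.
So in every state that is accessible for $a$, only $d$'s strategy may have changed, and the perspective $\J'$ satisfies $c\in\J'_a\cap\J'_d$.
The play of such a state has no noise, and the next two conjuncts of $\theta$ hold along it by the choice of $\sigma$.
The last conjunct holds because $\K_a$ and $\K_d$ preserve both $\sigma$ and its value at the current history.
\end{proof}

\begin{lemma}\label{l:undec}
Let $\I$ be any perspective.
\begin{enumerate}
\item If $\I$ has a fork, then $\MC(\LU,\I,P)$ is undecidable.
\item If $\I$ is not bounded, then $\MC(\LUC,\I,P)$ is undecidable.
\item If $\I$ has a hidden gap and $P\neq\emptyset$, then $\MC(\LS,\I,P)$ is undecidable.
\end{enumerate}
\end{lemma}
\begin{proof}
All formulas are evaluated in $\CGS_M$ at $(\chi^\circ,\I,s_0)$.

For item~1, take $u\preceq u'=a_1\cdots a_m$ and $c,d$ from the fork, and let $a:=a_m$.
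We claim that $\phi:=\dK_{a_1}\cdots\dK_{a_m}\Theta$ holds if and only if $M$ does not halt.
One direction is the first part of Lemma~\ref{l:theta}.
For the other, we have $(\chi^\circ,s_0)\,R_{\lambda_\I(u')}\,(\chi^\circ[c\mapsto\sigma],s_0)$, since $c$'s strategy can be changed at $u$.
Further, $\I[u']\subseteq\J^-$ by~\eqref{eq:gaps}.
Now apply Lemma~\ref{l:path} and the second part of Lemma~\ref{l:theta}.

For item~3, take $u'$ and $d$ from the hidden gap and any $c\in P$.
The same argument applies to $\exists x\,(c,x)\phi$, where the quantifier now supplies $\sigma$.

For item~2, the pigeonhole principle gives agents $a$ and $d\in H$ such that for every $m$, there are nodes $u_0\prec\cdots\prec u_m$ ending in $a$ with $d\in\Gap_\I(u_j)$ for all $j$.
Let $c:=a$ and consider
\[
\dC_\Ag\Diamond(\p{init}\land\dC_\Ag\p{halt}).
\]
If this formula holds, then some $\p{init}$-query is connected to a $\p{halt}$-query by the relations $\sim_b$. Hence $M$ halts.

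Conversely, let $w_0\vdash\cdots\vdash w_m$ be a halting computation, and put $q_j:=q(0,w_j,w_{j+1})$ for $j<m$.
By Lemma~\ref{l:path}, we can reach $(\chi^\circ_{q_0},\I[u_0],s_0)$, whose play passes through the $\p{init}$-query $q_0$.
From $(\chi^\circ_{q_j},\I[u_j],q_j)$, follow the letters that lead from $u_j$ to $u_{j+1}$, without enlarging the perspective.
The first letter is not $a$, so we can use it to move to the history $q(1,w_j,w_{j+1})$.
If $j=m-1$, this is a $\p{halt}$-query.
Otherwise we keep the point fixed until the last letter.
That letter is $a$ and allows us to change $d$'s strategy, so it takes us to $(\chi^\circ_{q_{j+1}},\I[u_{j+1}],q_{j+1})$.
Each history used is consistent with its assignment for all agents. Hence the formula holds.
\end{proof}

\section{Decidability}

We use monadic second-order logic (MSO) on finitely branching regular trees with named successors.
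By Rabin's theorem, its satisfiability problem on such a tree is decidable, and a satisfiable formula has a solution by regular sets, which can be computed~\cite{Rabin69,Thomas97}.
Runs of finite automata along paths are expressible in MSO.

A state has two infinite components, the point and the perspective.
We represent them on two different trees and separate their contributions, in the spirit of Feferman and Vaught~\cite{FV59}.
Fix a game $\CGS$, a finite-state assignment $\chi^\circ$, and finitely many variables (none for $\LU$ and $\LUC$).

\begin{definition}
A state $(\chi,\J,\rho)$ is \emph{admissible}
\begin{enumerate}
\item for $\LU$ if $\J$ has no fork, and $\chi$ is a $\{d\}$-variant of $\chi^\circ$ for each $d\in H$ that belongs to some $\Gap_\J(u)$;
\item for $\LUC$ if, in addition, $\J$ is bounded by a fixed number $N$;
\item for $\LS$ if $\J$ has no hidden gap and $\rho$ is consistent with $\chi$ for $H$.
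\end{enumerate}
A label $(a,B)$ is \emph{public} if $B\subseteq P$, and \emph{hidden} if $B=\{d\}$ with $d\in H$.
A public label is \emph{applicable} at every point.
A hidden label is applicable at $(\chi,\rho)$ if $\chi$ is a $B$-variant of $\chi^\circ$.
\end{definition}

The following lemma is where we use the absence of forks.

\begin{lemma}\label{l:adm}
Let $(\chi,\J,\rho)$ be admissible for one of the languages.
Then the operators of that language lead only to admissible states.
Moreover, on every $R_{\lambda_\J(u)}$-path from $(\chi,\rho)$, each label is public or hidden, and is applicable where it is used.
\end{lemma}
\begin{proof}
Suppose that the $i$th label of $\lambda_\J(u)$ contains $d\in H$.
As there is no fork, the sets of the first $i$ labels are contained in $\{d\}$.
Since $\chi$ is a $\{d\}$-variant of $\chi^\circ$, so are all assignments up to that step. This proves the second claim.

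The first claim is immediate for temporal operators, quantifiers, and bindings.
Let $(\chi,\J,\rho)\acc_a(\chi',\J',\rho')$.
Put $a\cdot u:=u$ if $u$ begins with $a$, and $a\cdot u:=au$ otherwise.
This map preserves $\prec$, and $\Gap_{\J'}(u)\subseteq\Gap_\J(a\cdot u)$.
So $\J'$ inherits the conditions on the perspective.
If $d\in\Gap_{\J'}(u)\cap H$, then $d\in\Gap_\J(a\cdot u)$, and hence $\Gap_\J(a)\subseteq\{d\}$.
Thus $\chi'$, like $\chi$, is a $\{d\}$-variant of $\chi^\circ$.
For $\LS$, we have $H\subseteq\J'_a$, which gives the required consistency.
\end{proof}

Let $T$ be the tree of all finite sequences over $\Ac^P$. For $P=\emptyset$, it has a single branch.
The \emph{public part} of a history is the element of $T$ that lists the actions of $P$.
For $v\in\pos$ and $t\in T$, there is exactly one history $h_\chi(v,t)$ that starts at $v$, has public part $t$, and is consistent with $\chi$ for $H$.

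\begin{definition}
The \emph{code} of a point $(\chi,\rho)$ consists of
\begin{enumerate}
\item the \emph{table} of all actions $\chi(b)(h_\chi(v,t))$, with a column for each agent or variable $b$;
\item the play that extends $\rho$ according to $\chi$;
\item the duration of $\rho$.
\end{enumerate}
\end{definition}

A code is a labelling of $T$ over a finite alphabet.
The table puts finitely many actions at each $t$.
The play is given by its first position and a branch labelled with joint actions, and the duration marks an element of this branch.
A code does not determine the strategies, but it determines the codes of the successors that we need.

\begin{lemma}\label{l:code}
The set of codes and the code of each point $(\chi^\circ,v)$ are effectively MSO-definable.
For each public or hidden label $(a,B)$, there is an effectively MSO-definable relation $\widehat R_{a,B}$ on codes with the following property.
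If the label is applicable at a point $z$, then the $\widehat R_{a,B}$-successors of the code of $z$ are exactly the codes of the $R_{a,B}$-successors of $z$.
\end{lemma}
\begin{proof}
Consider any table, play, and duration $n$.
The columns of the hidden agents determine histories $h(v,t)$ by recursion on $t$.
The table prescribes actions at these histories, and the play prescribes the agents' actions at its prefixes of duration at least $n$.
These data form a code if and only if the prescriptions for each column extend to a strategy of the required kind.
This means that they agree at equal histories or, in the uniform convention, at histories that the respective agent cannot distinguish.
Such histories have the same public part $t$.
There are at most $|\pos|+1$ relevant histories with public part $t$, and a finite automaton can compare them while reading the labels on the path to $t$.
So being a code is definable.
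By also running the automata for $\chi^\circ$, we can express that a prescription agrees with $\chi^\circ$.
This defines the code of $(\chi^\circ,v)$.

By induction on the duration, we also have the following for every $A\supseteq H$:
\begin{equation}\label{eq:table}
\text{consistency of a history with $\chi$ for $A$ can be read off from the table of $\chi$.}
\end{equation}
Indeed, each prefix of a consistent history is some $h_\chi(v,t)$, so it suffices to compare the actions of $A$ with the table entries along the public part.

Let $(a,B)$ be public.
Relate two codes if their tables agree outside $B$, and their current histories are $\sim_a$-related and consistent for $\Ag\setminus B$.
This is definable by~\eqref{eq:table}, and it holds for the codes of $R_{a,B}$-related points.
Conversely, suppose that the code of $z=(\chi,\rho)$ is related to the code of $(\chi'',\rho')$.
Let $\chi'$ agree with $\chi''$ on $B$ and with $\chi$ elsewhere.
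Then $h_{\chi'}=h_\chi=h_{\chi''}$, and $\chi'$ has the same table as $\chi''$.
As $\rho'$ is consistent for $H$, this table determines its continuation.
So $(\chi',\rho')$ is a successor of $z$ with the given code.

Let $(a,\{d\})$ be hidden.
Relate two codes if their current histories are $\sim_a$-related and consistent with $\chi^\circ$ for $\Ag\setminus\{d\}$, and all prescriptions of the second code, except those for $d$, agree with $\chi^\circ$.
If the label is applicable at $z$, then this holds for the codes of $z$ and any of its successors.
Conversely, if the second code is that of $(\chi'',\rho')$, then by induction on durations it is also the code of $(\chi^\circ[d\mapsto\chi''(d)],\rho')$.
This point is a successor of $z$.
\end{proof}

We write $\widehat R_\lambda$ for the composition of these relations along $\lambda$.
The next lemma replaces the transitive closure in common knowledge by a finite union.

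\begin{lemma}\label{l:finite}
For each $N$, the sequences of public and hidden labels with at most $N$ hidden labels yield only finitely many relations $\widehat R_\lambda$.
We can compute an MSO-definition of each such relation and a finite automaton for the set of these sequences that yield it.
\end{lemma}
\begin{proof}
We first treat a nonempty sequence $\lambda=(a_1,B_1)\cdots(a_m,B_m)$ of public labels.
Consider a point $(\chi,h_\chi(v,t))$.
Put $v'\approx_a v''$ if $h_\chi(v',t)\sim_a h_\chi(v'',t)$.
For $b\in P$ and $\sigma\in\Str_b$, let
\[
S_b(\sigma):=\{v'\in\pos\mid b\text{ follows }\sigma\text{ in }h_\chi(v',t)\},\qquad
\mathcal S_b:=\{S_b(\sigma)\mid\sigma\in\Str_b\}.
\]
The \emph{type} of the point consists of $v$ and all $\approx_a$, $S_b(\chi(b))$, and $\mathcal S_b$.
There are finitely many types.
We claim that $(\chi,\rho)\,R_\lambda\,(\chi',\rho')$ if and only if
\begin{enumerate}
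\item $\chi'$ is a $(B_1\cup\cdots\cup B_m)$-variant of $\chi$, and $\rho=h_\chi(v,t)$ and $\rho'=h_\chi(v',t)$ for some $v,v',t$; and
\item there are positions $v=v_0,\ldots,v_m=v'$ and, for each $b\in P$, sets $S_b(\chi(b))=S_b^0,\ldots,S_b^m=S_b(\chi'(b))$ in $\mathcal S_b$ such that for $1\leq i\leq m$,
\[
v_{i-1}\approx_{a_i}v_i\quad\text{and}\quad v_{i-1},v_i\in S_b^{i-1}=S_b^i\text{ for all }b\in P\setminus B_i .
\]
\end{enumerate}
The conditions are necessary, because public labels preserve the public part and the strategies of $H$.
For sufficiency, fix $b\in P$ and split $0,\ldots,m$ into intervals by cutting between $i-1$ and $i$ whenever $b\in B_i$.
The set $S_b^i$ is constant on each interval.
Give $b$ the strategy $\chi(b)$ on the first interval and $\chi'(b)$ on the last. If there is only one interval, these strategies agree by the first condition.
On each other interval, give $b$ some $\sigma$ with $S_b(\sigma)=S_b^i$.
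With the histories $h_\chi(v_i,t)$, this yields an $R_\lambda$-path.

Hence $R_\lambda$ is determined by $B_1\cup\cdots\cup B_m$ and a set of pairs of types.
By Lemma~\ref{l:code}, it determines $\widehat R_\lambda$.
So public sequences yield finitely many relations.
With at most $N$ hidden labels, $\widehat R_\lambda$ is a composition of at most $2N+1$ relations from a finite set.

Finally, consider the automaton whose state after $\lambda$ is $\widehat R_\lambda$ together with the number of hidden labels read, and which rejects when that number exceeds $N$.
We compute its states by appending labels and testing the resulting MSO-definitions for equivalence.
This terminates since there are finitely many states.
\end{proof}

We can now separate the point from the perspective.

\begin{lemma}\label{l:sep}
For each formula $\phi$ of one of the three languages, we can compute MSO-formulas $\xi_1,\ldots,\xi_n$ over $T$ and $\zeta_1,\ldots,\zeta_n$ over $\Ag^*$ with the following property.
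A state $(\chi,\J,\rho)$ that is admissible for this language satisfies $\phi$ if and only if, for some $i$, the code of $(\chi,\rho)$ satisfies $\xi_i$ and $\J$ satisfies $\zeta_i$.
\end{lemma}
\begin{proof}
We use induction on $\phi$. By Lemma~\ref{l:adm}, the induction hypothesis applies at all states that we visit.
Atoms are definable on codes, and representations of the stated form are closed under Boolean operations.

Temporal operators, quantifiers, and bindings do not change $\J$.
We may assume that the immediate subformulas use the same $\zeta_i$ and that these partition the set of perspectives.
Then we treat each $i$ separately.
The operators $\X$ and $\Until$ move the marked duration along the play.
The quantifier $\exists x$ ranges over the codes that differ only in column $x$.
A binding $(b,x)$ copies column $x$ to column $b$ and reads the new continuation off the table. This is correct because $b\in P$ and $\rho$ is consistent for $H$.
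All of this is MSO-definable.

Consider $\dC_G\psi$, and let the pairs $(\xi_i,\zeta_i)$ represent $\psi$.
Each $\lambda_\J(u)$ has at most $N$ hidden labels, where $N=0$ for $\LS$.
By Lemmas~\ref{l:path}, \ref{l:adm}, and~\ref{l:code}, the formula holds if and only if there are an index $i$, an agent $a\in G$, a set $A\subseteq\Ag$, and a relation $\widehat R$ from Lemma~\ref{l:finite} such that
\begin{enumerate}
\item the code of $(\chi,\rho)$ has an $\widehat R$-successor that satisfies $\xi_i$ and, if $H\subseteq A$, is consistent for $A$; and
\item there are a node $u$ with letters in $G$ that ends in $a$ and a perspective $\J'\supseteq\J[u]$ such that $\widehat R_{\lambda_\J(u)}=\widehat R$, $\J'_a=A$, and $\J'$ satisfies $\zeta_i$.
\end{enumerate}
No consistency test is needed if $A$ omits some $d\in H$.
In that case $\Gap_\J(u)=\{d\}$ and $A=\Ag\setminus\{d\}$, so the last label already guarantees consistency.

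The first condition is definable over $T$ by~\eqref{eq:table}.
In the second, the label at a node is determined by the node's last letter and by which of its children belong to $\J$.
So $\widehat R_{\lambda_\J(u)}=\widehat R$ is expressed by a run of the automaton from Lemma~\ref{l:finite}.

It remains to express the quantifier over $\J'$.
Each word of $\Ag^*$ is uniquely of the form $w$ or $aw$, where $w$ may be empty and does not begin with $a$.
Represent these words by $(uw,0)$ and $(uw,1)$, respectively.
This identifies $\Ag^*$ with two copies of the subtree at $u$.
Successors stay within a copy, except that the $a$-successor of $(u,0)$ is $(u,1)$.
Hence each set quantifier translates into two set quantifiers over this subtree.
By~\eqref{eq:shift}, a represented word belongs to $\J[u]$ if and only if it has length at least two and $uw\in\J$.
So the second condition is definable over $\Ag^*$.

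For $\dK_a\psi$, use the same argument with $u=a$ and $N=1$.
\end{proof}

\begin{theorem}\label{th:main}
Let $\I$ be a regular perspective and $P\subseteq\Ag$.
\begin{enumerate}
\item $\MC(\LU,\I,P)$ is decidable if and only if $\I$ has no fork.
\item $\MC(\LUC,\I,P)$ is decidable if and only if $\I$ has no fork and is bounded.
\item For $P\neq\emptyset$, $\MC(\LS,\I,P)$ is decidable if and only if $\I$ has no hidden gap.
\end{enumerate}
Item~1 holds for every decidable perspective.
\end{theorem}
\begin{proof}
The conditions are necessary by Lemma~\ref{l:undec}.
If they hold, then $(\chi^\circ,\I,v)$ is admissible.
Both its code and $\I$ are MSO-definable, so Lemma~\ref{l:sep} and Rabin's theorem decide the problem.
In item~1, if $\I$ is only decidable and the formula has $\K$-depth $m$, then Lemma~\ref{l:local} lets us replace $\I$ by $\I\cup\Ag^{\geq m+3}$.
This perspective is effectively regular and has no new gaps.
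\end{proof}

For truthful perspectives, only common knowledge of strategies matters.

\begin{corollary}\label{c:truthful}
Let $\I$ be truthful and regular, and let $D$ be the set of agents whose strategies are not common knowledge.
\begin{enumerate}
\item $\MC(\LU,\I,P)$ is decidable if and only if $D\subseteq P$ or $|D|\leq1$.
\item Each of $\MC(\LUC,\I,P)$ and $\MC(\LS,\I,P)$ is decidable if and only if $D\subseteq P$.
\end{enumerate}
\end{corollary}
\begin{proof}
Let $d\in\Gap_\I(w)$.
Every node $u$ has a proper extension $u'$ with suffix $w$, where we insert a letter between $u$ and $w$ if necessary.
By truthfulness, $u'd\notin\I$. Thus
\begin{equation}\label{eq:recur}
\text{for each $d\in D$, every node has a proper extension with a gap for $d$.}
\end{equation}
So $\I$ has a fork if and only if $D\not\subseteq P$ and $|D|\geq2$, and it is bounded if and only if $D\subseteq P$.
Now apply Theorem~\ref{th:main}, noting that $\LS=\LUC$ for $P=\emptyset$.
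\end{proof}

In~\cite{SS25}, a particular consensus game is shown to require common knowledge of a strategy.
For games with public actions, questions of this kind can be answered automatically.

\begin{corollary}
Given a game in which all agents are public, a finite-state assignment $\chi^\circ$, a position $v$, and $\phi\in\LS$, we can compute an MSO-definition of
\[
\{\I\mid\CGS,(\chi^\circ,\I,v)\Vdash\phi\}.
\]
We can decide whether a given agent's strategy is common knowledge in all its members.
If the set is nonempty, we can compute a regular member.
\end{corollary}
\begin{proof}
For $P=\Ag$, all states are admissible.
In Lemma~\ref{l:sep}, take the disjunction of those $\zeta_i$ for which the code of $(\chi^\circ,v)$ satisfies $\xi_i$.
Common knowledge of a strategy is MSO-definable, so the rest follows from Rabin's theorem.
\end{proof}

\section{Degrees of undecidability}

In this section we consider $\LU$ over all games, that is, $P=\emptyset$.
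We show that iterated forks behave like alternating second-order quantifiers.
We refer to~\cite{Rogers67} for the analytical hierarchy. Hardness is meant with respect to many-one reductions.

\begin{definition}
A \emph{chain} of length $k$ in $\I$ is a sequence $(u_1,B_1),\ldots,(u_k,B_k)$ with $\emptyset\neq B_i\subseteq\Gap_\I(u_i)$ such that for all $i<k$,
\[
u_i\preceq u_{i+1},\qquad B_i\not\subseteq B_{i+1},\qquad\text{and}\qquad B_{i+1}\subseteq B_i\text{ if }u_i=u_{i+1}.
\]
The \emph{rank} of $\I$ is the supremum of the lengths of its chains.
\end{definition}

The second condition says that some strategy chosen at step $i$ survives step $i+1$.
The third reflects that repeating $\K_a$ can only increase $a$'s information.

\begin{example}
Let $\Ag=\{a,b\}$.
Removing the first $k$ of the words $ba$, $bab$, $baba,\ldots$ from $\Ag^{\geq2}$ gives a regular perspective of rank $k$.
Every finite perspective, in particular the empty one, has infinite rank.
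\end{example}

We begin with the upper bound.

\begin{lemma}\label{l:upper}
Let $\I$ be decidable. Then $\MC(\LU,\I,\emptyset)$ reduces to truth in second-order arithmetic.
If $\I$ has finite rank $k$, then the problem is in $\Delta^1_{k+1}$.
\end{lemma}
\begin{proof}
We first eliminate perspectives.
Let $\langle a,B,A\rangle\psi$ hold at a point if $\psi$ holds at some $R_{a,B}$-successor that is consistent for $A$.
By Lemma~\ref{l:local}, we may add all sufficiently long words to $\I$, which does not increase the rank.
If $\J$ is cofinite, then so is $\J[a]$.
So we can translate $\phi$ at a cofinite $\J$ into a formula $\phi^\J$ about points, using the finite disjunction
\[
(\dK_a\psi)^\J:=\bigvee_{\J'\supseteq\J[a]}\langle a,\Gap_\J(a),\J'_a\rangle\,\psi^{\J'}
\]
and commuting with the other connectives.
Coding histories as numbers and assignments as sets now gives the first claim.

The \emph{alternation} of a formula about points is the largest $j$ for which it has $j$ modalities, each in the scope of the previous one, with nonempty sets $B_1,\ldots,B_j$ such that $B_i\not\subseteq B_{i+1}$.
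To each modality in $\phi^\I$, attach the node $u$ obtained by listing the agents of the modalities down to and including it, and deleting adjacent repetitions.
As in Lemma~\ref{l:path}, its set $B$ is contained in $\Gap_\I(u)$.
Along nested modalities with the same node, these sets decrease.
Hence the alternation of $\phi^\I$ is at most the rank of $\I$.

Allow additional atoms that are interpreted by sets $\bar Y$ of histories.
We show by induction on the size of a formula, for all $j$ at once, that if its alternation is at most $j$, then its truth is a $\Delta^1_{j+1}$ relation of $(\chi,\bar Y,\rho)$.
Atoms are arithmetical.
Connectives, temporal operators, and modalities with $B=\emptyset$ need only number quantifiers.

Consider $\langle a,B,A\rangle\psi$ with $B\neq\emptyset$, so that $j\geq1$.
Call an occurrence of a subformula $\langle a',B',A'\rangle\psi'$ in $\psi$ \emph{independent} if $B'$ contains $B$ and the sets of all modalities in between.
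Its truth depends only on the history, on $\bar Y$, and on the strategies outside $B'$. Wherever this occurrence is evaluated, those strategies are still the ones of $\chi$.
So we can replace each maximal independent occurrence by a new atom, interpreted by the set of histories at which it holds under $\chi$.
Call the result $\psi^-$.
By the induction hypothesis, the new sets are functions of $(\chi,\bar Y)$ with $\Delta^1_{j+1}$ graphs.

No modality left in $\psi^-$ is independent.
So every sequence that counts towards the alternation of $\psi^-$ can be extended at the front in $\langle a,B,A\rangle\psi$.
Thus $\psi^-$ has alternation at most $j-1$ and defines a $\Delta^1_j$ relation.
Then $\langle a,B,A\rangle\psi^-$ defines a $\Sigma^1_j$ relation.
Substituting total functions with $\Delta^1_{j+1}$ graphs gives a $\Delta^1_{j+1}$ relation, since their values can be quantified either existentially or universally.

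The induction computes both a $\Sigma^1_{k+1}$ and a $\Pi^1_{k+1}$ definition from the input. This proves the second claim.
\end{proof}

For the lower bound, let $k\geq2$ and $\Omega:=\{0,1\}^k$.
We read $k$ infinite bit sequences as one sequence over $\Omega$ and consider statements
\begin{equation}\label{eq:nf}
Q_1x_1\cdots Q_{k-1}x_{k-1}\,\forall x_k\ \bigl(\text{only finitely many prefixes of $(x_1,\ldots,x_k)$ are in $L$}\bigr).
\end{equation}
Here the quantifiers alternate, so $Q_{k-1}=\exists$.
The language $L$ is given by an unrestricted grammar with terminal alphabet $\Omega$, total alphabet $\Gamma$, and start symbol~$S$.

Truth of~\eqref{eq:nf} is $\Sigma^1_k$-hard for even $k$ and $\Pi^1_k$-hard for odd $k$.
Indeed, by Kleene's normal form~\cite{Rogers67}, a $\Pi^1_1$ property of $x_1,\ldots,x_{k-1}$ can effectively be written as $\forall f\,\exists n\,W$, where $f:\mathbb N\to\mathbb N$ and $W$ is a decidable property of the first $n$ values of $x_1,\ldots,x_{k-1},f$.
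Let $L$ consist of the words whose last coordinate has the form $0^{f(0)}1\cdots0^{f(n-1)}1$ and for which $W$ fails at all $n'\leq n$.
Then infinitely many prefixes are in $L$ exactly when $x_k$ codes a counterexample~$f$.

Fix a chain $(u_1,B_1),\ldots,(u_k,B_k)$ in $\I$.
Choose $c_i\in B_i\setminus B_{i+1}$ for $i<k$, and put $c:=c_{k-1}$.
By shrinking $B_k$, we may assume $B_k=\{d\}$. Note that $c\neq d$.

We define a game $\CGS_L$ in which a strategy is tested by comparing two plays.
This technique is familiar from distributed synthesis and hyperproperties~\cite{FHLST20,PR90}.
A \emph{move} consists of a letter from $\Gamma\cup\{\#\}$ and a bit.
An action is a pair of moves.
There are again two start positions $s_0,s_1$ without incoming transitions.
Every other position stores the track $i$ and component $i$ of each agent's last action.
Propositions describe these data, and $\p s$ holds only at $s_0$.
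All actions are indistinguishable.
Every agent observes whether a position is a start position, and $c$ also observes the stored moves. Nothing else is observed.

An assignment has two \emph{traces}, the sequences of positions of its plays from $s_0$ and from $s_1$.
Suppose that $\J_d=\Ag$.
Along the play of a state $(\chi,\J,s_0)$, the operator $\dK_d$ ranges over the two plays of $\chi$ at the current time.
So $\dK_d(\p{track}_1\land p)$ says that $p$ currently holds on trace~$1$.
At such states, $\LU$ can therefore express every linear temporal logic property of the synchronous pair of traces.
We call the resulting formulas \emph{trace formulas}.

The two traces can be chosen independently.

\begin{lemma}\label{l:splice}
If $\chi'$ is a $B$-variant of $\chi$, then some $B$-variant of $\chi$ has trace $0$ of $\chi$ and trace $1$ of $\chi'$.
\end{lemma}
\begin{proof}
In the unrestricted convention, follow $\chi$ on histories from $s_0$ and $\chi'$ on all others.
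In the uniform convention, take component $0$ of each action from $\chi$ and component $1$ from $\chi'$.
This works because uniform strategies depend only on positions, and positions on track $i$ depend only on component $i$.
\end{proof}

A knowledge operator also ranges over larger perspectives, in which later gaps of the chain may have been filled.
We exclude these by guards.
Let $\p{bit}_b$ say that $b$'s stored bit is $1$.
At a start position, the formula
\[
\dK_a(\p s\land\X\p{bit}_b)\land\dK_a(\p s\land\X\lnot\p{bit}_b)
\]
holds if and only if $b\notin\J_a$.
So a Boolean combination $\p{gap}(a,D)$ of such formulas expresses $\Gap_\J(a)=D$ there.

We now list labels $(a_1,D_1),\ldots,(a_m,D_m)$ by going through the nodes $u\preceq u_k$ in order.
Let $a$ be the last letter of $u$.
If $u$ does not occur in the chain, we list $(a,\emptyset)$.
Otherwise we list, in order, the labels $(a,B_i)$ with $u_i=u$.
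Let $j_i$ be the index of the label listed for $B_i$, and let $j_0:=0$. Put
\[
g_{m+1}:=\top,\qquad g_j:=\p{gap}(a_j,D_j)\land\dK_{a_j}g_{j+1},\qquad r_i:=\p s\land g_{j_i+1}.
\]
For $1\leq i\leq k$, with $e:=j_{i-1}+1$ and $e':=j_i$, put
\[
[i]\psi:=\K_{a_e}\bigl(g_{e+1}\to\K_{a_{e+1}}(\cdots(g_{e'}\to\K_{a_{e'}}\psi)\cdots)\bigr),
\]
which is just $\K_{a_e}\psi$ if $e=e'$.
Finally, let $\p{All}_i\,\eta:=[i](\p s\land\p{gap}(d,\emptyset)\to\eta)$.

\begin{lemma}\label{l:steer}
Every state $(\chi,\I,s_0)$ satisfies $\dK_{a_1}r_0$.
Further, if $Z=(\chi,\J,s_0)$ satisfies $r_{i-1}$, then the following hold.
\begin{enumerate}
\item There is a set of states satisfying $r_i$, whose assignments are exactly the $B_i$-variants of $\chi$, such that for all $\psi$, the formula $[i](r_i\to\psi)$ holds at $Z$ if and only if $\psi$ holds throughout this set.
\item For a trace formula $\eta$, the formula $\p{All}_i\,\eta$ holds at $Z$ if and only if the traces of every $B_i$-variant of $\chi$ satisfy $\eta$.
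\end{enumerate}
\end{lemma}
\begin{proof}
At a start position, the $\acc_a$-successors are all combinations of a $\Gap_\J(a)$-variant of the assignment, a superset of $\J[a]$, and a start position.
In particular, the truth of $g_j$ there depends only on the perspective.

Let $F_j:=\{a_jb\mid b\notin D_j\cup\{a_j\}\}$, and put $\J^1:=\I[a_1]\cup F_1$ and $\J^{j+1}:=\J^j[a_j]\cup F_{j+1}$.
The operation $[a]$ distributes over unions.
We have $F_j[a_j]=F_j$, and $F_j[b]=\emptyset$ for $b\neq a_j$.
Also $F_j\subseteq F_{j+1}$ if both labels were listed at the same node.
By induction, $\J^j[a_j]=\I[u]\cup F_j$, where $u$ is the node of label $j$.
So $\Gap_{\J^j}(a_j)=\Gap_\I(u)\cap D_j=D_j$.
By downward induction, $g_j$ holds under $\J^j$.
Thus $(\chi,\J^1,s_0)$ witnesses $\dK_{a_1}r_0$.

Now evaluate $[i]$ at $Z$.
Each guard $g_j$ ensures that step $j$ ranges over the $D_j$-variants and that some successor perspective satisfies $g_{j+1}$.
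We have $D_j=\emptyset$ for $e\leq j<e'$, and $D_{e'}=B_i$. This gives item~1.
In the last step, each variant can also be combined with $s_0$ and the perspective $\Ag^{\geq2}$, which satisfies $\p{gap}(d,\emptyset)$. This gives item~2.
\end{proof}

\begin{lemma}\label{l:lower}
From a chain of length $k\geq2$ in $\I$ and a statement~\eqref{eq:nf}, we can compute an equivalent instance of $\MC(\LU,\I,\emptyset)$.
\end{lemma}
\begin{proof}
An agent's \emph{stream} is the sequence of her letters on trace $0$.
The chain may use an agent repeatedly, so the values of the quantified variables must be handed on from stream to stream.
For $1\leq i<k$, let the trace formula $\p{copy}_i$ say that $c_i$'s stream is a sequence over $\Omega$ and, if $i>1$, agrees with $c_{i-1}$'s stream in the first $i-1$ coordinates.
Let $\p{same}_i$ say that $c_i$ has the same letters on both traces. Put
\[
\gamma_0:=\top,\qquad\gamma_i:=\p{copy}_i\land\p{All}_{i+1}\,\p{same}_i .
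\]
We say that a state satisfying $r_i\land\gamma_i$ \emph{carries} the first $i$ coordinates $x_1,\ldots,x_i$ of $c_i$'s stream. For $i=0$, it carries the empty tuple.
If $i\geq1$ and $\chi$ is the assignment of such a state, then
\begin{equation}\label{eq:rigid}
\text{all $B_{i+1}$-variants of $\chi$ give $c_i$ the same stream.}
\end{equation}
Indeed, by Lemmas~\ref{l:splice} and~\ref{l:steer}, each of these streams equals the sequence of $c_i$'s letters on trace $1$ of $\chi$.

Next, let $y^i$ be the sequence of $d$'s letters on trace $i$, and let $b^i_n$ be $c$'s bit in round $n+1$ on that trace.
We regard $b^i_n$ as $c$'s answer to the first $n$ letters of $y^i$.
Let $\eta$ be the conjunction of the following conditions.
\begin{enumerate}
\item For all $n\geq0$, if $y^0$ and $y^1$ agree on the first $n$ letters, then $b^0_n=b^1_n$.
\item If $y^0$ begins with $S$, then $b^0_1=1$.
\item If $y^0=w\#^\omega$ and $y^1=w'\#^\omega$, the grammar rewrites $w$ to $w'$ in one step, and $b^0_{|w|}=1$, then $b^1_{|w'|}=1$.
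\item If $y^0$ is a sequence over $\Omega$ that agrees with $c$'s stream in the first $k-1$ coordinates, then $b^0_n=1$ for only finitely many $n$.
\end{enumerate}
These are trace formulas.
For the third, note that each answer is the bit in the round of the first $\#$.
Further, a rule $l\to l'$ is applied if the two sequences agree until they continue with $l$ and $l'$, and the remainders are equal.
The latter is expressed by $\Box$ and the fixed shifts $\X^{|l|}$ and $\X^{|l'|}$.

Define $\Phi_k:=\p{All}_k\,\eta$ and, for $1\leq i<k$,
\[
\Phi_i:=\begin{cases}
[i]\bigl(r_i\to(\gamma_i\to\Phi_{i+1})\bigr)&\text{if }Q_i=\forall,\\
\lnot[i]\bigl(r_i\to\lnot(\gamma_i\land\Phi_{i+1})\bigr)&\text{if }Q_i=\exists.
\end{cases}
\]
We show by downward induction on $i<k$ that a state carrying $x_1,\ldots,x_{i-1}$ satisfies $\Phi_i$ if and only if these values satisfy the part of~\eqref{eq:nf} that starts at $Q_i$.

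Consider the states over which $\Phi_i$ quantifies according to Lemma~\ref{l:steer}.
By~\eqref{eq:rigid}, those that satisfy $\gamma_i$ carry $x_1,\ldots,x_{i-1}$ and some $x_i$.
Every $x_i$ occurs.
To see this, give $c_i$ any strategy whose letters, in both components, depend only on the duration and spell $x_1,\ldots,x_i$ padded with zeros.
Then $\p{copy}_i$ holds by~\eqref{eq:rigid}, and $\p{All}_{i+1}\,\p{same}_i$ holds since $c_i\notin B_{i+1}$.
This gives the induction step.

It remains to treat $i=k-1$, where $Q_i=\exists$.
Suppose that a state carrying $x_1,\ldots,x_{k-1}$ satisfies $\Phi_k$, so that $\eta$ holds for all strategies of $d$.
Oblivious strategies of $d$ produce all pairs $(y^0,y^1)$.
By Lemma~\ref{l:splice} and the first condition, any answer to a word on trace $0$ equals any answer to it on trace $1$, even under different strategies of $d$.
So the answer is a function of the word alone.
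By the second and third conditions, it is $1$ on all words derivable from $S$, and hence on $L$.
For any $x_k$, agent $d$ can play $y^0=(x_1,\ldots,x_k)$.
By~\eqref{eq:rigid} and the fourth condition, only finitely many prefixes of this sequence are in $L$.

Conversely, suppose that $x_1,\ldots,x_{k-1}$ satisfy the part of~\eqref{eq:nf} that starts at $\forall x_k$.
Let $c$ spell these values as above, and let her answer $1$ exactly when $d$'s letters on the current track so far form a word derivable from $S$.
This strategy is uniform, and all four conditions hold for every strategy of $d$.

By Lemma~\ref{l:steer}, statement~\eqref{eq:nf} is therefore equivalent to
\[
\CGS_L,(\chi^\circ,\I,s_0)\Vdash\dK_{a_1}(r_0\land\Phi_1),
\]
where $\chi^\circ$ is any assignment of constant strategies.
\end{proof}

\begin{theorem}\label{th:rank}
Let $\I$ be a decidable perspective of rank $k$. Then $\MC(\LU,\I,\emptyset)$ is
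\begin{enumerate}
\item decidable if $k\leq1$;
\item $\Sigma^1_k$-hard, $\Pi^1_k$-hard, and in $\Delta^1_{k+1}$ if $2\leq k<\infty$;
\item many-one equivalent to truth in second-order arithmetic if $k=\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}
A fork yields the chain $(u,\{c\}),(u',\{d\})$ if $u\neq u'$, and the chain $(u,\{c,d\}),(u,\{d\})$ otherwise.
So item~1 follows from Theorem~\ref{th:main}.
Item~2 follows from Lemmas~\ref{l:upper} and~\ref{l:lower} and closure under negation.
For item~3, every sentence of second-order arithmetic can effectively be put in the form~\eqref{eq:nf} for some number of quantifiers.
Since $\I$ is decidable, we find a chain of that length by search. Now apply the same two lemmas.
\end{proof}

\begin{corollary}
Let $\I$ be truthful and decidable.
If at most one agent's strategy is not common knowledge, then $\MC(\LU,\I,\emptyset)$ is decidable.
Otherwise it is many-one equivalent to truth in second-order arithmetic.
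\end{corollary}
\begin{proof}
In the first case, the rank is at most $1$.
In the second, we use~\eqref{eq:recur}, whose proof needs only truthfulness.
It gives arbitrarily long chains that alternate between two agents.
\end{proof}

\section{Conclusion}

For regular information perspectives and finite-state input strategies, we determined when model checking with until is decidable, with and without common knowledge and strategy quantifiers for public agents.
Among truthful perspectives and over arbitrary games, the familiar setting of a commonly known protocol with one unknown environment is the limit of decidability for until and individual knowledge.
A second unknown strategy gives second-order arithmetic.
If all agents with unknown strategies act publicly, then even our strategy logic with common knowledge is decidable.

We did not determine the complexity of the decidable cases.
Our lower bounds use until, so they do not apply to the until-free language with common knowledge.
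They also use accessible perspectives that are not truthful.
We do not know where the boundary lies if accessibility itself is restricted to truthful perspectives.

\begin{thebibliography}{10}

\bibitem{BKLMMR21}
F.~Belardinelli, S.~Knight, A.~Lomuscio, B.~Maubert, A.~Murano, and S.~Rubin.
\newblock Reasoning about agents that may know other agents' strategies.
\newblock In {\em IJCAI 2021}, pages 1787--1793, 2021.

\bibitem{BLMR17}
F.~Belardinelli, A.~Lomuscio, A.~Murano, and S.~Rubin.
\newblock Verification of broadcasting multi-agent systems against an epistemic strategy logic.
\newblock In {\em IJCAI 2017}, pages 91--97, 2017.

\bibitem{BB15}
D.~Berwanger and M.~van~den Bogaard.
\newblock Consensus game acceptors and iterated transductions.
\newblock arXiv:1501.07131, 2015.

\bibitem{FV59}
S.~Feferman and R.~L. Vaught.
\newblock The first order properties of products of algebraic systems.
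\newblock {\em Fundamenta Mathematicae}, 47:57--103, 1959.

\bibitem{FHLST20}
B.~Finkbeiner, C.~Hahn, P.~Lukert, M.~Stenger, and L.~Tentrup.
\newblock Synthesis from hyperproperties.
\newblock {\em Acta Informatica}, 57:137--163, 2020.

\bibitem{FS05}
B.~Finkbeiner and S.~Schewe.
\newblock Uniform distributed synthesis.
\newblock In {\em LICS 2005}, pages 321--330, 2005.

\bibitem{HM18}
X.~Huang and R.~van~der Meyden.
\newblock An epistemic strategy logic.
\newblock {\em ACM Transactions on Computational Logic}, 19(4), 2018.

\bibitem{MM18}
B.~Maubert and A.~Murano.
\newblock Reasoning about knowledge and strategies under hierarchical information.
\newblock In {\em KR 2018}, pages 530--540, 2018.

\bibitem{MMPV14}
F.~Mogavero, A.~Murano, G.~Perelli, and M.~Y. Vardi.
\newblock Reasoning about strategies: On the model-checking problem.
\newblock {\em ACM Transactions on Computational Logic}, 15(4), 2014.

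\bibitem{PR90}
A.~Pnueli and R.~Rosner.
\newblock Distributed reactive systems are hard to synthesize.
\newblock In {\em FOCS 1990}, pages 746--757, 1990.

\bibitem{Rabin69}
M.~O. Rabin.
\newblock Decidability of second-order theories and automata on infinite trees.
\newblock {\em Transactions of the American Mathematical Society}, 141:1--35, 1969.

\bibitem{Rogers67}
H.~Rogers, Jr.
\newblock {\em Theory of Recursive Functions and Effective Computability}.
\newblock McGraw-Hill, 1967.

\bibitem{SS25}
B.~Sierra~Miranda and T.~Studer.
\newblock Knowledge and common knowledge of strategies.
\newblock arXiv:2510.19298, 2025.

\bibitem{Thomas97}
W.~Thomas.
\newblock Languages, automata, and logic.
\newblock In {\em Handbook of Formal Languages}, volume~3, pages 389--455. Springer, 1997.

\bibitem{MS99}
R.~van~der Meyden and N.~V. Shilov.
\newblock Model checking knowledge and time in systems with perfect recall.
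\newblock In {\em FSTTCS 1999}, pages 432--445, 1999.

\bibitem{MW05}
R.~van~der Meyden and T.~Wilke.
\newblock Synthesis of distributed systems from knowledge-based specifications.
\newblock In {\em CONCUR 2005}, pages 562--576, 2005.

\end{thebibliography}

\end{document}
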